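\documentclass[11pt]{amsart}

\usepackage[left=3cm, right=3cm, top=3cm, bottom=4cm]{geometry}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\renewcommand{\phi}{\varphi}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\eps}{\varepsilon}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\re}{Re}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\title[Entropies of Brownian random pure states]{Sharp bounds for the R\'enyi entropies of Brownian random pure states}
\author{Claude}
\date{Autonomous unpublished manuscript}

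\begin{document}

\begin{abstract}
Nechita and Pellegrini let a unitary Brownian motion act on a unit vector of $\C^N$ and used moments of the coordinates to estimate the R\'enyi entropies of the resulting state in a fixed basis. We determine how far such estimates can go. For every dimension and every initial state, we prove an explicit lower bound on the time at which the joint law of the entropies approaches its Haar limit in total variation. The bound is attained up to a universal additive constant. When dimension and time both tend to infinity, we compute the distance itself, up to a vanishing error and a vanishing shift of time. For $2\leq K\leq\frac1{13}\ln N$, we construct states whose moment sums of order at most $K$ take their Haar values at all times, but whose entropies equilibrate only at time $u-\ln u+O(1)$, where $u=(\ln N)/K$. No longer delay is possible. Finally, for fixed $p>1$ and $N\to\infty$, the largest error in the Nechita--Pellegrini bound on the entropy of order $p$ is asymptotic to an explicit multiple of $N^{-1/p}$.
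\end{abstract}

\maketitle

\section{Introduction}

Uniformly distributed pure states are the usual model for the generic behavior of a large quantum system. A common way of comparing another ensemble with them is to look at the outcome probabilities of a measurement in a fixed basis. For a unit vector $\phi=(\phi^1,\ldots,\phi^N)$, these probabilities are summarized by the \emph{R\'enyi entropies}
$$S_p(\phi)=\frac{\ln Z_p(\phi)}{1-p},\qquad Z_p(\phi)=\sum_{j=1}^N|\phi^j|^{2p}.$$
By Newton's identities, $S_2,\ldots,S_N$ determine the probabilities up to their order. They therefore determine every symmetric statistic, such as the Shannon entropy or the histogram used in a Porter--Thomas test.

Nechita and Pellegrini \cite{NP13} introduced the ensemble $\psi_t=U_t\psi$, where $\psi$ is a fixed unit vector and $(U_t)$ is a unitary Brownian motion. As $t\to\infty$, its law tends to the uniform measure $\pi_\infty$. They obtained differential equations for the moment sums $Y_p(t)=\E Z_p(\psi_t)$, and deduced from Jensen's inequality that
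\begin{equation}\label{eq:jensen}
\E S_p(\psi_t)\geq\frac{\ln Y_p(t)}{1-p}.
\end{equation}
Demni \cite{Dem14} completed their formulas for arbitrary initial conditions and expanded the marginal densities in Jacobi polynomials. These results leave open how much is lost in \eqref{eq:jensen}, how soon the entropies are distributed like those of a uniform state, and whether the moments can detect this time.

For the state itself, taken modulo its phase, the second question is settled: equilibrium is reached abruptly at time $(1+o(1))\ln N$, whatever $\psi$ is \cite{SC94,Mel14}. For the entropies this is only an upper bound, and the answer depends on $\psi$. Salez \cite{Sal25} proved that the transition is abrupt for positively curved diffusions from any starting point, provided that it occurs late enough; see also \cite{PS25}. His theorem does not locate the transition. Related particle systems are studied in \cite{BCL23,CA26}. In statistics, the detection of a sparse mixture from independent, identically distributed samples is well understood \cite{Ing97,DJ04,CW12}, and Han and Niles-Weed \cite{HNW24} compared randomly permuted samples with independent ones. We use ideas from both lines of work.

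Our main result is a lower bound which cannot be improved, by more than a constant, for any initial state. Put
\begin{equation}\label{eq:T}
T(\psi)=\max_{2\leq p\leq N}\ \frac1p\ln^+\left(\sqrt N\,\left|\frac{Y_p(0)}{Y_p(\infty)}-1\right|\right),
\end{equation}
where $p$ runs over integers, and let $d_\psi(t)$ be the total variation distance between the law of $(S_2,\ldots,S_N)$ at time $t$ and its law under $\pi_\infty$. We show that, with a universal constant $C$,
$$1-Ce^{t-T(\psi)}\leq d_\psi(t)\leq Ce^{-2(t-T(\psi))}$$
for all $N$, $\psi$ and $t$ (Theorem \ref{thm:main}). The moments of \cite{NP13} thus determine the equilibration time up to an additive constant. The number of moments needed for this is of order $\ln N$: we construct states on which fewer moments fail, and we find the size of the worst failure (Theorem \ref{thm:example}). When $N,t\to\infty$, we go beyond the additive constant and compute $d_\psi(t)$ up to a vanishing error and a vanishing shift of time (Theorem \ref{thm:profile}). For the basis vector $\psi=e_1$, the main example of \cite{NP13}, the distance falls from $1$ to $0$ at time $\ln N-\ln\ln N+o(1)$. Lastly, for fixed $p>1$ and $N\to\infty$, we find the exact asymptotics of the largest error in \eqref{eq:jensen} (Theorem \ref{thm:jensen}).

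Section \ref{sec:tools} collects the tools and relates $\psi_t$ to a Gaussian vector. Section \ref{sec:time} contains the main theorem and the construction. The distance is computed in Section \ref{sec:profile}, and Section \ref{sec:jensen} treats the bound \eqref{eq:jensen}.
\bigskip

We end this introduction with our conventions. Throughout, $N\geq2$, and
$$n=\ln N,\qquad y_j=N|\psi^j|^2,\qquad v_t=1-e^{-t}.$$
We write $(N)_p=N(N+1)\cdots(N+p-1)$ and $\ln^+x=\ln\max(1,x)$. The vector $G$ is a standard complex Gaussian vector in $\C^N$, so the $|G^j|^2$ are independent with law $\mu(dz)=e^{-z}dz$. The Euclidean norm is $|\cdot|$, while $\|\cdot\|$ and $\|\cdot\|_1$ are the $L^2$ and $L^1$ norms for $\mu$ or $\mu^{\otimes N}$. The standard real normal distribution function is $\Phi$. A function on the sphere is called \emph{symmetric} if it is a symmetric function of the $|\phi^j|^2$. The positive constants $C,c$ may change from line to line, and are universal unless stated otherwise.

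\section{Brownian States and Gaussian Vectors}\label{sec:tools}

This section recalls the moment equations and some classical inequalities. It then introduces a process with independent coordinates whose direction is a time change of the Brownian state.

\subsection{Moments}

By the It\^o formulas of \cite[Section 2.4]{NP13}, the vector $(|\psi_t^j|^2)_j$ is a diffusion with generator
\begin{equation}\label{eq:gen}
\sum_j\Big(\frac1N-x_j\Big)\partial_j+\frac1N\sum_{j,k}(x_j\delta_{jk}-x_jx_k)\partial_j\partial_k.
\end{equation}
This operator does not increase the degree of polynomials, so it determines the law at each time. For integers $p\geq2$, it gives \cite[Proposition 5.1]{NP13}
$$Y_p'=-\Lambda_pY_p+\frac{p^2}NY_{p-1},\qquad \Lambda_p=p+\frac{p(p-1)}N,\qquad Y_p(\infty)=\frac{N\,p!}{(N)_p}.$$
The relative deviations $r_p(t)=Y_p(t)/Y_p(\infty)-1$ therefore satisfy
\begin{equation}\label{eq:ode}
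r_1=0,\qquad r_p'=-\Lambda_p(r_p-r_{p-1}).
\end{equation}
Since $0\leq 1+r_p\leq N^{p-1}$, we always have $0\leq T(\psi)\leq\ln N$.

A second normalization of the initial moments will be convenient:
$$m_p=\frac1N\sum_j\frac{y_j^p}{p!},\qquad 1+r_p(0)=\gamma_pm_p,\qquad\gamma_p=\frac{(N)_p}{N^p}.$$
For $1\leq p\leq N$,
\begin{equation}\label{eq:gamma}
1\leq\gamma_p\leq2^p,\qquad 0\leq1-\frac1{\gamma_p}\leq\frac{p^2}{2N}\leq\frac{2^p}N.
\end{equation}

\subsection{Brownian motion on the sphere}

Let $(\Theta_t)$ be the diffusion on the unit sphere of $\C^N$ with generator $\frac1{4N}\Delta$, started at $\psi$. Its squared moduli also have generator \eqref{eq:gen}. We may therefore replace $\psi_t$ by $\Theta_t$ in all our statements. We let $\Theta_\infty$ have law $\pi_\infty$. The semigroup preserves symmetric functions, so $d_\psi$ is nonincreasing.

The sphere has Ricci curvature $2N-2$. The local Poincar\'e and logarithmic Sobolev inequalities \cite[Sections 4.7, 5.4 and 5.5]{BGL14} give, for a Lipschitz function $F$, $t\in[0,\infty]$ and $q\geq2$,
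\begin{align}
\Var F(\Theta_t)&\leq\frac{v_t}{2N-2}\,\E|\nabla F(\Theta_t)|^2\leq\frac1N\,\E|\nabla F(\Theta_t)|^2,\label{eq:poincare}\\
\big(\E|F(\Theta_t)-\E F(\Theta_t)|^q\big)^{1/q}&\leq C\sqrt{q/N}\,\|F\|_{\mathrm{Lip}}.\label{eq:conc}
\end{align}
The reverse local Poincar\'e inequality \cite[Section 4.7]{BGL14} shows that, for two copies started at $\phi$ and $\phi'$,
\begin{equation}\label{eq:smooth}
\TV(\Theta_1,\Theta_1')\leq\sqrt{2N}\,\mathrm{dist}(\phi,\phi').
\end{equation}
Here $\TV$ is the total variation distance between the laws.

\subsection{The Ornstein--Uhlenbeck process}

Let $(B_t)$ be a Brownian motion in $\C^N$ with $\E|B_t^j|^2=t$, and let
$$dX_t=dB_t-\tfrac12X_t\,dt,\qquad X_0=\sqrt N\,\psi.$$
Then $X_t$ has the law of $e^{-t/2}X_0+\sqrt{v_t}\,G$. The variables $|X_t^j|^2$ are independent, with densities $k_t(y_j,\cdot)$ with respect to $\mu$, where
$$k_t(y,z)=\frac1{v_t}\exp\Big(z-\frac{z+e^{-t}y}{v_t}\Big)I_0\Big(\frac{2\sqrt{e^{-t}yz}}{v_t}\Big)=\sum_{k\geq0}e^{-kt}L_k(y)L_k(z).$$
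The second equality is the Hille--Hardy formula, and $L_k(y)=\sum_p(-1)^p\binom kpy^p/p!$ are the Laguerre polynomials, orthonormal for $\mu$. The operators $P_t$ with kernels $k_t$ form a Markov semigroup and are compact on $L^2(\mu)$ for $t>0$. From $I_0(x)\leq e^x$ and $v_t\leq1$ we get
\begin{equation}\label{eq:kernel}
k_t(y,z)\leq v_t^{-1}\exp\Big(z-\big(\sqrt z-\sqrt{e^{-t}y}\big)^2\Big),
\end{equation}
and the right-hand side is nondecreasing in $z$.

Put $R_t=|X_t|^2/N$. The classical skew-product decomposition reads
\begin{equation}\label{eq:skew}
\frac{X_t}{|X_t|}=\Theta_{\tau_t},\qquad\tau_t=\int_0^t\frac{ds}{R_s},
\end{equation}
where the processes $\Theta$ and $R$ are independent.

\begin{lem}\label{lem:clock}
We have $\E(\tau_t-t)_+\leq 4t/N+N^{-1/2}+\sqrt{8t/N}$. Moreover, $\P(|\tau_t-t|>t/\sqrt N)\to0$ as $N,t\to\infty$.
\end{lem}

\begin{proof}
The process $R$ solves $dR=(1-R)dt+\sqrt{2R/N}\,dW$ with $R_0=1$. Hence $\E R_t=1$ and $\Var R_t\leq1/N$. It\^o's formula for $\ln R$ gives
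$$\tau_t-t=\frac{\tau_t}N+\ln R_t-M_t,$$
where $M$ is a local martingale with bracket $2\tau/N$. Stop when $R$ leaves $[1/k,k]$. The stopped process has mean at most $1+t$, so letting $k\to\infty$ gives $(1-1/N)\E\tau_t\leq t+\ln(1+t)$. Thus $\E\tau_t\leq4t$ and $\E M_t^2\leq8t/N$. Both claims follow, the first one using $\ln R_t\leq R_t-1$.
\end{proof}

\subsection{Symmetrized products}

Forgetting the order of independent variables with densities $f_1,\ldots,f_N$ amounts to considering the \emph{symmetrized product}
$$F(z_1,\ldots,z_N)=\frac1{N!}\sum_{\sigma\in\mathfrak S_N}\prod_{j=1}^Nf_{\sigma(j)}(z_j).$$
The next lemma uses the permanent argument of Han and Niles-Weed \cite{HNW24}. We adapt it to a reference measure which need not be the average of the marginals.

\begin{lem}\label{lem:perm}
Let $f_1,\ldots,f_N\in L^2(\mu)$ be probability densities with average $g$. Put $V=N\|g-1\|^2$ and $\eps=\frac1N\sum_j\|f_j-1\|^2$. If $\eps<1$, then
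$$\|F\|^2\leq\frac1{1-\eps}\exp\Big(\frac V{1-\eps}\Big).$$
\end{lem}

\begin{proof}
The number $N!\,\|F\|^2$ is the permanent of the Gram matrix $A=(\langle f_i,f_j\rangle)$. Let $\xi$ be a circular complex Gaussian vector with covariance $A$, and let $\lambda_1\geq\cdots\geq\lambda_N\geq0$ be the eigenvalues of $A/N$. By Wick's formula and the arithmetic-geometric mean inequality,
$$\|F\|^2=\frac1{N!}\E\prod_j|\xi_j|^2\leq\frac1{N!}\E\Big(\sum_i\lambda_i|G^i|^2\Big)^N=\sum_{k_1+\cdots+k_N=N}\ \prod_i\lambda_i^{k_i}.$$
The nonzero $\lambda_i$ are also the nonzero eigenvalues of $\frac1N\sum_jf_j\otimes f_j$. Split $L^2(\mu)$ into the constants and their orthogonal complement. The diagonal blocks of this operator are then $1$ and a positive operator $A'$ of trace $\eps$, and the off-diagonal block is $b=g-1$. Hence $\lambda_1\geq1$ and $\sum_{i\geq2}\lambda_i\leq\eps$. The eigenvalue equation gives
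$$\lambda_1=1+\langle b,(\lambda_1-A')^{-1}b\rangle\leq1+\frac{V}{N(1-\eps)}.$$
The sum above is at most $\lambda_1^N\prod_{i\geq2}(1-\lambda_i)^{-1}\leq\lambda_1^N/(1-\eps)$.
\end{proof}

\section{The Equilibration Time of the Entropies}\label{sec:time}

We now prove that \eqref{eq:T} is the equilibration time, and then ask how many moments are needed to find it. For $1\leq K\leq N$, put
$$\rho_K=\max\Big(1,\ \max_{1\leq p\leq K}\big(\sqrt N\,|r_p(0)|\big)^{1/p}\Big),$$
so that $T(\psi)=\ln\rho_N$. Since there are only $N$ coordinates, the low moments give some control of the high ones.

\begin{lem}\label{lem:trunc}
For $1\leq K\leq N$ and every integer $p\geq1$,
$$\sqrt N\,|m_p-1|\leq\big(4N^{1/K}\rho_K\big)^p.$$
Moreover, $\rho_N\leq12N^{1/K}\rho_K$.
\end{lem}

\begin{proof}
By \eqref{eq:gamma}, for $p\leq N$,
\begin{equation}\label{eq:rm}
|m_p-1|\leq|r_p(0)|+\frac{2^p}N,\qquad|r_p(0)|\leq2^p\Big(|m_p-1|+\frac{2^p}N\Big).
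\end{equation}
Thus $\sqrt N|m_p-1|\leq(3\rho_K)^p$ for $p\leq K$. In particular, $b=(Nm_K)^{1/K}$ is at most $4N^{1/K}\rho_K$. Every $y_j$ is at most $(NK!\,m_K)^{1/K}\leq Kb$. For $p>K$ this gives
$$m_p\leq m_K(Kb)^{p-K}\frac{K!}{p!}\leq\frac{b^p}N,$$
so $\sqrt N|m_p-1|\leq\max(\sqrt N,b^p)$. This proves the first claim. The second follows from the first and \eqref{eq:rm}.
\end{proof}

\begin{thm}\label{thm:main}
There is a universal constant $C$ such that, for every $N\geq2$, every unit vector $\psi\in\C^N$ and every $t\geq0$,
$$1-Ce^{t-T(\psi)}\leq d_\psi(t)\leq Ce^{-2(t-T(\psi))}.$$
\end{thm}

\begin{proof}
Write $T=T(\psi)$.

\emph{Lower bound.} We may assume that $t\leq T$ and that $\eta=1-d_\psi(t)>0$. The laws of $(S_2,\ldots,S_N)$ at times $t$ and $\infty$ both dominate $\eta\nu$, for some probability measure $\nu$. As in \cite{PS25}, we compare each of them with $\nu$. For a symmetric function $F$, the Cauchy--Schwarz inequality gives
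\begin{equation}\label{eq:overlap}
|\E F(\Theta_t)-\E F(\Theta_\infty)|\leq\eta^{-1/2}\Big(\sqrt{\Var F(\Theta_t)}+\sqrt{\Var F(\Theta_\infty)}\Big).
\end{equation}
We use this twice: first for a rough bound on the moments, and then to gain a factor $\sqrt N$.

For $1\leq p\leq2N$, the function $F=Z_p^{1/(2p)}$ is $1$-Lipschitz. By \eqref{eq:conc} with $q=2p$, then \eqref{eq:overlap} and \eqref{eq:poincare},
$$Y_p(t)^{1/(2p)}\leq\E F(\Theta_t)+C\sqrt{\frac pN}\leq Y_p(\infty)^{1/(2p)}+C\sqrt{\frac p{\eta N}}.$$
Since $Y_p(\infty)\geq(p/(3eN))^p$, we obtain
\begin{equation}\label{eq:rough}
1+r_p(t)\leq(C/\eta)^p,\qquad1\leq p\leq2N.
\end{equation}

Next let $p\leq N$ and $F=Z_p/Y_p(\infty)$. We have $|\nabla Z_p|^2\leq4p^2Z_{2p-1}$ and
$$\frac{4p^2\,Y_{2p-1}(\infty)}{Y_p(\infty)^2}=2p\binom{2p}p\frac{(N)_p^2}{N\,(N)_{2p-1}}\leq8^p.$$
By \eqref{eq:poincare}, $\Var F(\Theta_s)\leq8^p(1+r_{2p-1}(s))/N$ for every $s\in[0,\infty]$. Inserting this and \eqref{eq:rough} into \eqref{eq:overlap} gives
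\begin{equation}\label{eq:fine}
\sqrt N\,|r_p(t)|\leq(C_1/\eta)^p,\qquad1\leq p\leq N,
\end{equation}
with a universal $C_1\geq1$.

It remains to run the moment equations backwards. Let $K=\lceil\ln N\rceil$, $a=1+K/N$ and $u_p(s)=\sqrt N\,r_p(t-s)$. By \eqref{eq:ode}, $u_1=0$ and $|u_p'|\leq ap(|u_p|+|u_{p-1}|)$ for $2\leq p\leq K$. The function $w(s)=(1+C_1/\eta)e^{as}-1$ satisfies $(w^p)'=ap(w^p+w^{p-1})$. By \eqref{eq:fine}, Gr\"onwall's lemma and induction on $p$, we have $|u_p|\leq w^p$ on $[0,t]$. Since $t\leq\ln N$, the number $Kt/N$ is bounded, and so
$$\rho_K\leq w(t)\leq Ce^t/\eta.$$
Lemma \ref{lem:trunc} gives $e^T\leq12e\rho_K$. Therefore $\eta\leq Ce^{t-T}$.

\emph{Upper bound.} Put $\rho=6e^T$. Lemma \ref{lem:trunc} with $K=N$ gives $\sqrt N|m_p-1|\leq\rho^p$ for all $p\geq1$, and in particular $m_p\leq2\rho^p$. For $k\geq1$, we deduce that
\begin{align*}
\sqrt N\,\Big|\frac1N\sum_jL_k(y_j)\Big|&=\sqrt N\,\Big|\sum_p(-1)^p\binom kp(m_p-1)\Big|\leq(1+\rho)^k,\\
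\Big(\frac1N\sum_jL_k(y_j)^2\Big)^{1/2}&\leq\sum_p\binom kp\binom{2p}p^{1/2}m_{2p}^{1/2}\leq\sqrt2\,(1+2\rho)^k.
\end{align*}
Take $t_0=T+4$, so that $(1+2\rho)e^{-t_0}\leq1/4$. By Parseval's identity, the densities $f_j=k_{t_0}(y_j,\cdot)$ have $V\leq1/15$ and $\eps\leq2/15$. By Lemma \ref{lem:perm}, their symmetrized product satisfies $\|F-1\|^2\leq1$.

Let $(H_i)$ be an orthonormal basis of the centered symmetric functions in $L^2(\pi_\infty)$, consisting of real spherical harmonics. Let $-\lambda_i$ be the corresponding eigenvalues of $\frac1{4N}\Delta$. A nonconstant symmetric harmonic has even degree $2k$, and $k\geq2$ because $|\phi|^2$ is not harmonic. Its eigenvalue is $-\Lambda_k$, so $\lambda_i\geq2$.

The variables $H_i(G/|G|)$ are orthonormal, centered, symmetric functions of the $|G^j|^2$. Bessel's inequality and \eqref{eq:skew} give
$$\sum_iH_i(\psi)^2\big(\E e^{-\lambda_i\tau_{t_0}}\big)^2\leq\|F-1\|^2\leq1.$$
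Since $t_0\leq\ln N+4$, Lemma \ref{lem:clock} shows that $\P(\tau_{t_0}\leq t_1)\geq1/2$ for $t_1=t_0+C$. Hence $\sum_iH_i(\psi)^2e^{-2\lambda_it_1}\leq4$. Bounding the $L^1$ distance by the $L^2$ distance, we get for $t\geq t_1$
$$4d_\psi(t)^2\leq\sum_iH_i(\psi)^2e^{-2\lambda_it}\leq4e^{-4(t-t_1)}.$$
For $t<t_1$, the bound $d_\psi(t)\leq e^{-2(t-t_1)}$ is trivial.
\end{proof}

We turn to states for which the first moments give no sign of being out of equilibrium.

\begin{defn}
A unit vector $\psi$ is \emph{$K$-balanced} if $Y_p(0)=Y_p(\infty)$ for $p=2,\ldots,K$.
\end{defn}

By \eqref{eq:ode}, such a state has $Y_p(t)=Y_p(\infty)$ for all $t\geq0$ and $p=2,\ldots,K$. For these orders, the right-hand side of \eqref{eq:jensen} is at all times the same as for a uniform state.

\begin{thm}\label{thm:example}
Let $2\leq K\leq\frac1{13}\ln N$ and $u=(\ln N)/K$. Then $K$-balanced states exist, and
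$$\max_{\psi\ K\text{-balanced}}T(\psi)=u-\ln u+O(1),$$
where the error is bounded by a universal constant.
\end{thm}

\begin{proof}
Let $\psi$ be $K$-balanced. Then $m_K\leq1$, so every $y_j$ is at most $b=(NK!)^{1/K}\leq Ke^u$. For $K<p\leq N$ we get $m_p\leq b^p/(Np!)$, and $|r_p(0)|\leq\max(1,2^pm_p)$. Since $p!\geq(p/e)^p$ and $xe^{-x}\leq1/e$,
$$\big(\sqrt N|r_p(0)|\big)^{1/p}\leq\max\Big(e^{u/2},\frac{2eb}pe^{-n/(2p)}\Big)\leq\max\Big(e^{u/2},\frac{4b}n\Big)\leq\frac{4e^u}u.$$
This is the upper bound.

For the lower bound we plant one large coordinate and compensate for it with the others. The compensation is a fixed point argument of the kind used for equal-weight quadrature; see \cite{Kan15}, and \cite{Pel10} for a related perturbation result.

Let $\delta=100^{-K}$ and $\beta\in[-\delta,\delta]^K$. Let $\ell_\beta$ be the linear form on polynomials of degree at most $K$ with $\ell_\beta(1)=0$ and $\ell_\beta(z^p/p!)=\beta_p$. The orthonormal Legendre polynomials on $[0,K]$ are
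$$Q_i(z)=\sqrt{\frac{2i+1}K}\sum_{p=0}^i(-1)^p\binom ip\binom{i+p}p\Big(\frac zK\Big)^p.$$
For $i\leq K$ they satisfy $|Q_i|\leq\sqrt3$ on $[0,K]$, and $|\ell_\beta(Q_i)|\leq\sqrt3\,8^i\delta$. The polynomial $\sum_{i\leq K}\ell_\beta(Q_i)Q_i$ is therefore bounded by $4\cdot8^K\delta\leq\frac12e^{-K}$ on $[0,K]$. Add it to $e^{-z}$ on this interval. The result is the density of a probability measure $\nu_\beta$ on $[0,\infty)$. This density lies between $\frac12e^{-z}$ and $\frac32e^{-z}$, and
$$\int\frac{z^p}{p!}\,d\nu_\beta=1+\beta_p,\qquad1\leq p\leq K.$$

Put $y_1=0$. For $1<j<N$, let $y_j$ be the quantile of $\nu_\beta$ of level $(j-1)/N$; it depends continuously on $\beta$. By monotonicity, the average $\frac1N\sum_{j<N}y_j^p/p!$ is at most the integral above, and falls short of it by at most the contribution of the upper tail of mass $2/N$. By Cauchy--Schwarz,
$$0\leq1+\beta_p-\frac1N\sum_{j<N}\frac{y_j^p}{p!}\leq\Big(\frac2N\cdot\frac32\binom{2p}p\Big)^{1/2}\leq\frac{2^{K+1}}{\sqrt N}.$$
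Finally, put
$$y_N=\big(\tfrac12\delta NK!\big)^{1/K}\geq\frac{Ke^u}{400}\geq K.$$
Then $y_N^p/(Np!)\leq\delta/2$ for all $p\leq K$. Let $m_p(\beta)$ be the normalized moments of $y_1,\ldots,y_N$. By \eqref{eq:gamma} and $N\geq e^{13K}$,
$$\big|\beta_p+\gamma_p^{-1}-m_p(\beta)\big|\leq\frac{3\cdot2^K}{\sqrt N}+\frac\delta2\leq\delta.$$
Thus $\beta\mapsto(\beta_p+\gamma_p^{-1}-m_p(\beta))_p$ maps the cube continuously into itself. At a fixed point, given by Brouwer's theorem, $\gamma_pm_p=1$ for $1\leq p\leq K$. The case $p=1$ says that $\psi=(\sqrt{y_j/N})_j$ is a unit vector, and the other cases say that it is $K$-balanced.

For this state and $p=\lceil n\rceil$,
$$\big(2e^{T(\psi)}\big)^p\geq1+r_p(0)\geq m_p\geq\frac{y_N^p}{Np!}\geq\Big(\frac{y_N}{ep}\Big)^p.$$
Hence $e^{T(\psi)}\geq ce^u/u$.
\end{proof}

\begin{rem}
By Lemma \ref{lem:trunc}, restricting \eqref{eq:T} to $p\leq\lceil\ln N\rceil$ changes $T(\psi)$ by at most a constant. No method based on $Y_2,\ldots,Y_K$ with $K=o(\ln N)$ can reach this precision. Indeed, Theorem \ref{thm:example} with the value $\lfloor\frac1{13}\ln N\rfloor$ gives a $K$-balanced state with $T(\psi)=O(1)$, and with the value $K$ it gives one with $T(\psi)\to\infty$. The two states have the same functions $Y_2,\ldots,Y_K$.
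\end{rem}

\section{The Distance to Equilibrium in Large Dimension}\label{sec:profile}

In this section we describe what happens within a bounded time of $T(\psi)$. The state can be recognized in two ways. Its largest coordinate may stand out, which happens until the time
$$t_*=\ln\frac{\max_jy_j}{\ln N}.$$
Alternatively, the histogram of all the coordinates may be visibly biased. This is measured by the Hellinger distance
$$h(t)=\sqrt N\,\big\|\sqrt{g_t}-1\big\|,\qquad g_t=\frac1N\sum_jk_t(y_j,\cdot).$$
Since $g_{t+s}=P_sg_t$, the function $h$ is nonincreasing. Both quantities are familiar from sparse detection \cite{Ing97,DJ04,CW12}. Together they account for the whole distance. Define
$$D_\psi(t)=\begin{cases}1&\text{if }t<t_*,\\2\Phi(h(t))-1&\text{if }t\geq t_*.\end{cases}$$

\begin{thm}\label{thm:profile}
For every $\delta>0$ there is $A$ such that, for all $N\geq A$, all $t\geq A$ and all unit vectors $\psi\in\C^N$,
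$$D_\psi(t+\delta)-\delta\leq d_\psi(t)\leq D_\psi(t-\delta)+\delta.$$
\end{thm}

The proof needs two lemmas. Let $\tilde d_\psi(t)$ be the total variation distance between the decreasing rearrangements of $(|X_t^j|^2)_j$ and $(|G^j|^2)_j$. It equals $\frac12\|F-1\|_1$, where $F$ is the symmetrized product of the $k_t(y_j,\cdot)$.

\begin{lem}\label{lem:transfer}
As $N,t\to\infty$, we have $d_\psi(t)-\tilde d_\psi(t)\to0$ uniformly in $\psi$.
\end{lem}

\begin{proof}
The process $u_s=\re\langle\psi,\Theta_s\rangle$ is a diffusion on $[-1,1]$ started at $1$. We have $\E u_s=e^{-\kappa s}$, with $\kappa=(2N-1)/(4N)$, and $\E u_s^2\leq e^{-s}+1/N$. For $0\leq a\leq b$, there is a coupling with $u_a\geq u_b$: run two copies for time $a$, from $1$ and from the law of $u_{b-a}$, and merge them when they meet.

By rotation invariance, $\Theta_s$ has the law of $u_s\psi+\sqrt{1-u_s^2}\,\omega$, where $\omega$ is independent of $u_s$ and uniform on the equator $\re\langle\psi,\cdot\rangle=0$. Use the same $\omega$ at times $a$ and $b$. If $|u_a|,|u_b|\leq\frac12$, the two points are at distance at most $2(u_a-u_b)$. By \eqref{eq:smooth} and Markov's inequality,
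$$\TV(\Theta_{a+1},\Theta_{b+1})\leq C\sqrt N\,(b-a)e^{-\kappa a}+C\big(e^{-a}+1/N\big).$$
Thus $\TV(\Theta_s,\Theta_t)\to0$ uniformly for $|s-t|\leq t/\sqrt N$. Now condition on $R$ in \eqref{eq:skew} and apply Lemma \ref{lem:clock}. The law of $(|X_t|,X_t/|X_t|)$ is within $o(1)$ of the product of the laws of $|X_t|$ and $\Theta_t$.

An Ornstein--Uhlenbeck process started at $|G|\psi$ has a stationary norm. Comparing two Gaussian laws with the same covariance, we get
$$\TV(|X_t|,|G|)\leq v_t^{-1/2}e^{-t/2}\,\E\big||G|-\sqrt N\big|\leq v_t^{-1/2}e^{-t/2}.$$
Hence $X_t$ is within $o(1)$ in total variation of $|G|\Theta_t$, with independent factors. Since $G$ has the law of $|G|\Theta_\infty$, the lemma follows.
\end{proof}

\begin{lem}\label{lem:gauss}
Fix $\delta>0$. Consider a sequence of triples $(N,\psi,s)$ along which $N,s\to\infty$, $s\geq t_*$, and $h(s)$ is bounded. Then, with $t=s+\delta$,
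$$\tilde d_\psi(t)=2\Phi(h(t))-1+o(1).$$
\end{lem}

\begin{proof}
Here the constants may depend on $\delta$ and on the bound for $h(s)$. It is enough to prove the claim along a subsequence of any given subsequence. Put $L=n+\ln n$, and truncate the densities $f_j=k_t(y_j,\cdot)$ as follows:
$$\hat f_j=f_j\one_{[0,L]}+c_j,\qquad c_j=\int_L^\infty f_j\,d\mu,\qquad\hat g=\frac1N\sum_j\hat f_j.$$
The $\hat f_j$ are probability densities. We shall prove that, along a subsequence,
\begin{equation}\label{eq:three}
\sum_jc_j\to0,\qquad\sqrt N(\hat g-1)\to U\ \text{ in }L^2(\mu),\qquad\eps:=\frac1N\sum_j\|\hat f_j-1\|^2\to0,
\end{equation}
for some function $U$.

\emph{Step 1: tails at time $s$.} Let $w_j=e^{-s}y_j$ and $q_j(z)=\P(|X_s^j|^2>z)$. The hypothesis $s\geq t_*$ means that $w_j\leq n$ for all $j$. Since $g_s\leq2+2(\sqrt{g_s}-1)^2$,
\begin{equation}\label{eq:tails}
\sum_jq_j(z)\leq2Ne^{-z}+2h(s)^2\leq CNe^{-z},\qquad0\leq z\leq n.
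\end{equation}
The variable $|X_s^j|$ has the law of $|\sqrt{w_j}+\sqrt{v_s}\,G^1|$. Taking the real part for the lower bound and using the triangle inequality for the upper bound, we get
\begin{equation}\label{eq:rice}
\tfrac12e^{-(\xi+1)^2}\leq q_j(z)\leq e^{-\xi^2},\qquad\xi=v_s^{-1/2}\big(\sqrt z-\sqrt{w_j}\big)_+.
\end{equation}
Let $n'=e^{\delta/2}n$. Passing from $z=n$ to $z=n'$ increases $\xi$ by at least $c\sqrt n$. Therefore $q_j(n')\leq CN^{-c}q_j(n)$, and \eqref{eq:tails} gives
\begin{equation}\label{eq:far}
\sum_jq_j(n')\leq CN^{-c}.
\end{equation}
If $w_j\geq w$, then \eqref{eq:rice} and $v_s\to1$ give $q_j(9w)\geq ce^{-5w}$. By \eqref{eq:tails} again,
\begin{equation}\label{eq:count}
\#\{j:w_j\geq w\}\leq CNe^{-4w},\qquad0\leq w\leq n/9.
\end{equation}
Also, $k_r(y,\cdot)$ has integral $1$, so \eqref{eq:kernel} implies, for $r>0$ and $y\geq0$,
\begin{equation}\label{eq:truncL2}
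\|\one_{[0,L]}k_r(y,\cdot)\|^2\leq v_r^{-1}\exp\Big(L-\big(\sqrt L-\sqrt{e^{-r}y}\big)^2\Big).
\end{equation}

\emph{Step 2: the first two limits in \eqref{eq:three}.} Write $g_s-1=a+b$, where $b=(g_s-1)\one_{\{g_s>4\}}\geq0$. Pointwise, $|a|\leq3|\sqrt{g_s}-1|$ and $b\leq3(\sqrt{g_s}-1)^2$. Thus $\|a\|\leq C/\sqrt N$ and $\|b\|_1\leq C/N$. We have
$$g_t-1=P_\delta a+P_\delta b,\qquad P_\delta b=\int k_\delta(w,\cdot)\,b(w)\,d\mu(w).$$
For $w\leq n'$ we have $\sqrt L-\sqrt{e^{-\delta}w}\geq c\sqrt n$. The density $k_\delta(w,\cdot)$ then has mass at most $N^{-c}$ beyond $L$. By \eqref{eq:truncL2}, its restriction to $[0,L]$ has norm at most $CN^{1/2-c}$. For $w>n'$, this norm is still at most $C\sqrt{Nn}$, and $\int_{n'}^\infty b\,d\mu\leq CN^{-1-c}$ by \eqref{eq:far}. Integrating over $w$, we obtain
$$\|\one_{[0,L]}P_\delta b\|=o(N^{-1/2}),\qquad\int_L^\infty P_\delta b\,d\mu=o(1/N).$$
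Since $Ne^{-L}=1/n$, it follows that
$$\sum_jc_j=N\int_L^\infty g_t\,d\mu\leq Ne^{-L}+N\|a\|e^{-L/2}+o(1)\to0.$$
The operator $P_\delta$ is compact, so $\sqrt NP_\delta a$ converges in $L^2(\mu)$ to some $U$ along a subsequence. The second limit now follows from the identity
$$\hat g-1=\one_{[0,L]}(P_\delta a+P_\delta b)-\one_{(L,\infty)}+\frac1N\sum_jc_j.$$

\emph{Step 3: the third limit in \eqref{eq:three}.} We have $\|\hat f_j-1\|^2\leq\|f_j\one_{[0,L]}\|^2-1+2c_j$. It is therefore enough to bound the average of $\|f_j\one_{[0,L]}\|^2$ by $1+o(1)$.

If $w_j\geq n/9$, then $\sqrt L-\sqrt{e^{-\delta}w_j}\geq\sqrt n-\sqrt{w_j}+c\sqrt n$. By \eqref{eq:rice} and $v_s\to1$, we also have $q_j(n)\geq\exp(-(\sqrt n-\sqrt{w_j})^2-o(n))$, uniformly in $j$. Hence \eqref{eq:truncL2} gives
$$\|f_j\one_{[0,L]}\|^2\leq CN^{1-c}q_j(n).$$
By \eqref{eq:tails}, these indices contribute $O(N^{-c})$ to the average.

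For the other indices, \eqref{eq:kernel} gives $\|f_j\|^2=k_{2t}(y_j,y_j)\leq v_{2t}^{-1}e^{2w_j}$. The average of all the $w_j$ is $e^{-s}$. By Markov's inequality, \eqref{eq:count} and dominated convergence,
$$\frac1N\sum_{j:\,w_j<n/9}(e^{2w_j}-1)\leq\int_0^\infty2e^{2w}\min\Big(\frac{e^{-s}}w,\,Ce^{-4w}\Big)dw\to0.$$
Since $v_{2t}\to1$, this completes the proof of \eqref{eq:three}.

\emph{Step 4: comparison with an independent sample.} Let $F$ and $\hat F$ be the symmetrized products of the $f_j$ and of the $\hat f_j$, and let $\Pi=\hat g^{\otimes N}$. First, $\|F-\hat F\|_1\leq2\sum_jc_j\to0$. Next, Lemma \ref{lem:perm} and \eqref{eq:three} give
$$\|\hat F\|^2\leq e^{\|U\|^2}+o(1),\qquad\|\Pi\|^2=\big(1+\|\hat g-1\|^2\big)^N\to e^{\|U\|^2}.$$
Moreover, $\langle\hat F,\Pi\rangle=\prod_j(1+\alpha_j)$, with $\alpha_j=\langle\hat f_j-1,\hat g-1\rangle$. We have $\sum_j\alpha_j\to\|U\|^2$ and $\sum_j\alpha_j^2\leq\eps N\|\hat g-1\|^2\to0$. Thus $\langle\hat F,\Pi\rangle\to e^{\|U\|^2}$, and $\|\hat F-\Pi\|\to0$.

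Under $\mu^{\otimes N}$, the variables $\hat g(z_j)-1$ are independent and centered. By the $L^2$ convergence in \eqref{eq:three}, their sum tends in law to $\mathcal N(0,\|U\|^2)$. For the same reason, the sum of their squares tends to $\|U\|^2$ and their largest modulus tends to $0$, in probability. Expanding the logarithm, we see that $\ln\Pi$ tends in law to $\mathcal N(-\|U\|^2/2,\|U\|^2)$. Therefore
$$\tilde d_\psi(t)=\int(1-\Pi)_+\,d\mu^{\otimes N}+o(1)\to2\Phi(\|U\|/2)-1.$$
Finally, $\sqrt N(\sqrt{\hat g}-1)=\sqrt N(\hat g-1)/(1+\sqrt{\hat g})$ tends to $U/2$ in $L^2(\mu)$, and $N\|\sqrt{g_t}-\sqrt{\hat g}\|^2\leq N\|g_t-\hat g\|_1\to0$. Hence $h(t)\to\|U\|/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:profile}]
It is enough to prove both inequalities, with $o(1)$ in place of the additive $\delta$, along sequences with $N,t\to\infty$. We may pass to subsequences, and Lemma \ref{lem:transfer} lets us exchange $d_\psi$ and $\tilde d_\psi$.

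The upper bound is trivial if $t-\delta<t_*$ or $h(t-\delta)\to\infty$. Otherwise it follows from Lemma \ref{lem:gauss} and $h(t)\leq h(t-\delta)$.

For the lower bound, put $s=t+\delta/2$. Suppose first that $s<t_*$. Then some coordinate satisfies $|X_t^j|\geq\sqrt{e^{\delta/2}n}-O_\P(1)$, whereas $\max_j|G^j|^2/n\to1$ in probability. Hence $\tilde d_\psi(t)\to1$.

Suppose next that $h(s)\to\infty$, and consider the symmetric event $\{\prod_jg_s(z_j)\geq1\}$. By Markov's inequality, its probability under $\mu^{\otimes N}$ is at most $(\int\sqrt{g_s}\,d\mu)^N\leq e^{-h(s)^2/2}$. For the vector $(|X_s^j|^2)_j$, its complement has probability at most
$$\prod_j\int g_s^{-1/2}k_s(y_j,\cdot)\,d\mu\leq\Big(\int\sqrt{g_s}\,d\mu\Big)^N\leq e^{-h(s)^2/2},$$
by the arithmetic-geometric mean inequality. Hence $d_\psi(t)\geq d_\psi(s)\to1$.

In the remaining case, $s\geq t_*$ and $h(s)$ is bounded. Lemma \ref{lem:gauss}, applied with $\delta/2$, gives $d_\psi(t)\geq d_\psi(t+\delta)=D_\psi(t+\delta)+o(1)$.
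\end{proof}

The two initial conditions for which explicit coefficients are given in \cite{NP13} illustrate the two mechanisms.

\begin{cor}
Fix $s\in\mathbb R$ and let $N\to\infty$.
\begin{enumerate}
\item If $\psi=e_1$, then $d_\psi(\ln N-\ln\ln N+s)$ tends to $1$ for $s<0$ and to $0$ for $s>0$.
\item If $|\psi^j|^2=1/N$ for all $j$, then $d_\psi(\frac14\ln N+s)\to2\Phi(e^{-2s}/4)-1$.
\end{enumerate}
\end{cor}

\begin{proof}
In the first case $t_*=\ln N-\ln\ln N$, and we must show that $h(t)\to0$ for $t=t_*+s$ with $s>0$. Here $g_t=(1-\frac1N)k_t(0,\cdot)+\frac1Nk_t(N,\cdot)$. Let $b$ be the part of the second term beyond $L=n+\ln n$; its integral is $o(1/N)$. By \eqref{eq:truncL2} and $\|k_t(0,\cdot)-1\|=O(e^{-t})$, we have $\|g_t-b-1\|=o(N^{-1/2})$. We conclude with $(\sqrt{g_t}-1)^2\leq2(g_t-b-1)^2+2b$.

In the second case $t_*<0$ and $g_t=k_t(1,\cdot)$. Since $L_1(1)=0$, $L_2(1)=-\frac12$ and $|L_k(1)|\leq2^k$, we have $\sqrt N(g_t-1)\to-\frac12e^{-2s}L_2$ in $L^2(\mu)$ at $t=\frac14\ln N+s$. Hence $h(t)\to e^{-2s}/4$.
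\end{proof}

\section{The Error in the Jensen Bound}\label{sec:jensen}

We return to the average entropies and find the largest amount by which \eqref{eq:jensen} can be improved. In this section $p>1$ is a fixed real number, and constants may depend on it.

\begin{thm}\label{thm:jensen}
For fixed $p>1$, as $N\to\infty$,
$$\sup_{\psi,\,t}\left(\E S_p(\psi_t)-\frac{\ln Y_p(t)}{1-p}\right)\sim\frac{(2p-1)^{2-1/p}}{4(p-1)\,\Gamma(p+1)^{1/p}}\;N^{-1/p}.$$
The supremum is asymptotically attained by $\psi=e_1$ at time $\ln(N/y_*)$, where $y_*=\big((2p-1)\Gamma(p+1)N\big)^{1/p}$.
\end{thm}

\begin{proof}
Put $z_j=N|\Theta_t^j|^2$, $W=\sum_jz_j^p$ and $\Xi=W^{-2}\sum_jz_j^{2p-1}$. Since $\sum_jz_j=N$, we have $W\geq N$, and so
$$|\nabla\ln W|^2\leq4p^2N\,\Xi,\qquad\Xi\leq W^{-1/p}\leq N^{-1/p}.$$
By \eqref{eq:conc}, the variable $\xi=\ln W-\E\ln W$ has $L^q$ norm at most $C\sqrt q\,N^{-1/(2p)}$ for every $q\geq2$. The error in \eqref{eq:jensen} is therefore
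$$\frac{\ln\E e^\xi}{p-1}=\frac{\Var\ln W}{2(p-1)}+O\big(N^{-3/(2p)}\big),$$
uniformly in $\psi$ and $t$. We have to show that $\sup_{\psi,t}\Var\ln W\sim(2p-1)^2/(2y_*)$.

\emph{Upper bound.} By \eqref{eq:poincare},
\begin{equation}\label{eq:varW}
\Var\ln W\leq\frac N{N-1}\,2p^2v_t\,\E\,\Xi.
\end{equation}
Consider a sequence $(N,\psi,t)$ with $N\to\infty$ and $v_t\to v\in[0,1]$. If $v=0$, the right-hand side is $o(N^{-1/p})$. Assume that $v>0$, and write $W=W_0+W_1$, where $W_0$ collects the terms with $z_j\leq n$. Then
\begin{equation}\label{eq:Xi}
\Xi\leq\frac{W_1^{2-1/p}}{(W_0+W_1)^2}+\frac{n^{p-1}}N\leq\frac{(2p-1)^{2-1/p}}{4p^2}\,W_0^{-1/p}+\frac{n^{p-1}}N,
\end{equation}
because the first fraction is largest when $W_1=(2p-1)W_0$.

At most $N/n$ coordinates exceed $n$. For fixed $M$, this gives
$$\frac{W_0}N\geq\frac1N\sum_j\min(z_j,M)^p-\frac{M^p}n.$$
By \eqref{eq:poincare}, the variance of the average on the right tends to $0$. By \eqref{eq:gen}, each $z_j$ is a one-dimensional diffusion with generator $z(1-z/N)\partial_z^2+(1-z)\partial_z$. It is stochastically larger than the copy started at $0$. The moments $a_k$ of that copy solve $a_k'=-\Lambda_ka_k+k^2a_{k-1}$, with $a_0=1$ and $a_k(0)=0$ for $k\geq1$. By induction on $k$, they converge to $k!\,v_t^k$ uniformly in $t$. Along our sequence, that copy therefore tends in law to $v|G^1|^2$.

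Taking $M$ large, we find that for every $\eps>0$,
$$\P\big(W_0\geq(1-\eps)\,v^p\,\Gamma(p+1)N\big)\to1.$$
Since $N^{1/p}\Xi\leq1$, inequalities \eqref{eq:varW} and \eqref{eq:Xi} now give $\Var\ln W\leq(1+o(1))(2p-1)^2/(2y_*)$.

\emph{Lower bound.} Take $\psi=e_1$ and $t=\ln(N/y_*)$. Both $t$ and $y_*$ tend to infinity. At time $s$, the mean of $z_1$ is $a(s)=1+(N-1)e^{-s}$, so $a(t)\sim y_*$. Solving the equation for the second moment and using dominated convergence, we get
$$\Var z_1=\int_0^t2e^{-(2+2/N)r}\,a(t-r)\Big(1-\frac{a(t-r)}N\Big)dr\sim2y_*.$$
By invariance under the unitary group of the last $N-1$ coordinates,
$$W=z_1^p+(1-z_1/N)^p\,W',$$
where $W'$ is independent of $z_1$ and $N^{-p}W'$ is the value of $Z_p$ at a uniform unit vector of $\C^{N-1}$. The law of large numbers gives $W'/N\to\Gamma(p+1)$ in probability.

For given $W'$, write $\ln W=f(z_1)$, and let $z_1'$ be an independent copy of $z_1$. Conditioning on $W'$ shows that
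$$\Var\ln W\geq\tfrac12\,\E\big(f(z_1)-f(z_1')\big)^2.$$
On an event of probability tending to $1$, we have $z_1\sim y_*$, $z_1'\sim y_*$ and $W'\sim\Gamma(p+1)N$, uniformly. On this event, for $z$ between $z_1$ and $z_1'$,
$$f'(z)\sim\frac{p\,y_*^{p-1}}{y_*^p+\Gamma(p+1)N}=\frac{2p-1}{2y_*}.$$
Applying \eqref{eq:conc} to $\sqrt{z_1}$ gives $\E(z_1-z_1')^4=O(y_*^2)$. The complementary event therefore contributes $o(y_*)$ to $\E(z_1-z_1')^2$. We conclude that
\[
\Var\ln W\geq(1-o(1))\Big(\frac{2p-1}{2y_*}\Big)^2\,2y_*=(1-o(1))\frac{(2p-1)^2}{2y_*}.\qedhere
\]
\end{proof}

\begin{rem}
The largest error is not visible at either end of the interpolation. The error vanishes at $t=0$. Under $\pi_\infty$ it is $O(1/N)$, because $W\geq N$ implies $\ln\E W-\E\ln W\leq\Var W/(2N^2)$, and $\Var W=O(N)$ by \eqref{eq:poincare}.
\end{rem}

\end{document}
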